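\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}

\title{UCB Policies Are Minimax Optimal\\ for General Classes of Reward Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper confidence bound (UCB) policies for the multi-armed bandit (MAB) problem have been designed one reward class at a time: bounded, light-tailed, of bounded moment, of bounded moment ratio. We prove that their optimality is a general fact. Take any class of reward distributions whose means fill a bounded interval, and which is either dominated or weakly compact with continuous mean. We determine its minimax regret up to universal constants, for every number of arms $K$ and every horizon $T\ge K$, in terms of one-sided tests on a single arm. One anytime UCB policy attains this regret. The same policy is optimal on the instances with gaps at least $\Delta$, for all $\Delta$ at once, up to universal factors in the regret and in $\Delta$. We also convert an arbitrary two-armed policy into a UCB policy that inherits its guarantees distribution by distribution. For compact convex classes we go beyond the order of growth. The minimax regret at confidence $1-\delta$ is $(1+o(1))\,T\omega(K\log(1/\delta)/T)$ as $K\to\infty$ and $\delta\to0$, uniformly over classes and horizons, where $\omega$ is the Kullback--Leibler modulus of the mean. This gives the exact constant for heavy tails of every order $1<p\le2$.
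\end{abstract}

\section{Introduction}

In the classical MAB model a player faces $K\ge2$ arms. Arm $i$ holds an i.i.d.\ sequence of rewards $X_{i,1},X_{i,2},\dots$ with an unknown distribution $F_i$ of mean $\mu_i$, and different arms are independent. At each time the player pulls one arm and sees its next reward. Each pull spent on learning about a doubtful arm is a pull withheld from the arm that looks best. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, and let $s_i(T)$ count the pulls of arm $i$ up to time $T$. The regret is
\[
R_T=\sum_{i=1}^K\Delta_i\,s_i(T).
\]
Policies are Borel measurable and may be randomized. The subscript $*$ refers to a fixed optimal arm.

Since the work of Lai and Robbins \cite{LR} and Auer et al.\ \cite{ACF}, the standard way to keep the regret small has been a \emph{UCB policy}. Such a policy computes an optimistic index for each arm, from the current time and that arm's rewards alone, and pulls an arm with the largest index. Bubeck et al.\ \cite{BCL} found an index for rewards with a bounded moment, and Lattimore \cite{Lat} found one for bounded kurtosis. Liu, Zheng and Zhou \cite{LZZ} treated light tails and an arbitrary ratio of two moments. Their aim was a complete account of UCB policies across reward distributions, and they left open a regret bound free of the gaps $\Delta_i$.

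Each of these results shows that one index works for one class. None excludes a class on which \emph{every} UCB policy is far from optimal. A general policy has much more freedom, since it can pool the samples of all arms and choose what to test on one arm after seeing the others. In the discounted Bayesian problem, Gittins' theorem \cite{Git} says that this freedom is worthless. In models that link the arms together, it is known to matter \cite{LS}. We show that for minimax regret with unrelated arms it is worth at most a universal constant factor.

\subsection{General and Convex MAB Models}

Let $\cC$ be a class of distributions on $\mathbb R$ with finite means, known to the player, and write $\mu(P)$ for the mean of $P$. The worst-case regret is finite only if the means are bounded, so we rescale them to $[0,1]$.

\begin{definition}\label{def:reg}
The class $\cC$ is \emph{regular} if $(0,1)\subseteq\{\mu(P):P\in\cC\}\subseteq[0,1]$ and one of the following holds.
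\begin{itemize}
\item It is \emph{dominated}: all its members have densities with respect to one $\sigma$-finite measure.
\item It is \emph{compact}: it is compact for weak convergence, and $\mu$ is continuous on it.
\end{itemize}
\end{definition}

Every weakly closed, uniformly integrable class is compact in this sense. Domination or compactness is needed only for one application of the minimax theorem. We assume no rate of tail decay, no convexity and no bound on the size of the class.

Call an instance $(F_1,\dots,F_K)\in\cC^K$ \emph{$\Delta$-separated} if all its nonzero gaps are at least $\Delta$, and put
\[
\cR(K,T,\Delta)=\inf_{\text{policies}}\ \sup_{\Delta\text{-separated instances}}\E R_T,
\qquad \cR(K,T)=\cR(K,T,0).
\]
The policies in the infimum may know $T$ and $\Delta$. Our main result, Theorem~\ref{thm:main}, determines $\cR(K,T)$ for every regular class up to universal constants. It also gives a UCB policy, knowing neither $T$ nor $\Delta$, for which
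\begin{equation}\label{eq:headline}
\E R_T\le 10^5\,\cR(K,T,\Delta/24)
\end{equation}
for all $T\ge K$, all $\Delta\in[0,1]$ and all $\Delta$-separated instances. Taking $\Delta=0$ gives the best possible gap-free bound, with no extra logarithm. A fixed $\Delta>0$ is the regime in which the usual classes have regret of order $\log T$. Theorem~\ref{thm:transfer} treats guarantees that vary with the distribution, such as those of policies that adapt to an unknown scale.

For compact convex classes the answer becomes explicit (Theorem~\ref{thm:convex}). At high confidence and with many arms, a UCB policy then attains even the leading constant (Theorem~\ref{thm:exact}).

\subsection{Related Work}

Minimax optimal indices are known for particular classes. MOSS \cite{AB} and its anytime version \cite{DP} cover bounded rewards, and robust MOSS \cite{WS} covers a bounded moment. Their confidence level decreases with the number of pulls, an idea that goes back to Lai \cite{Lai} and that motivates Definition~\ref{def:test} below. Genalti and Metelli \cite{GM} determine the price of unknown moment parameters, and Do and Nguyen \cite{DN} characterize when this price can be avoided.

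Another line of work fixes the instance and lets $T\to\infty$. The lower bound of Burnetas and Katehakis \cite{BK} is attained for moment classes in \cite{AJK}, and \cite{Ev} relates its attainability in general classes to e-processes. These limits do not determine the worst case at a given horizon.

The decision-estimation coefficient \cite{FKQR} gives finite-time bounds for very general models. Its upper bounds involve a measure of the size of the model that is absent from its lower bounds. For convex models this measure can be replaced by $\log K$ \cite{FRSS}. The algorithms are not index policies. To our knowledge, no earlier result determines the minimax regret up to constants for general reward classes, or gives its exact high-confidence constant under heavy tails.

\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Papers & Reward class & Guarantee\\
\hline
\cite{AB,DP} & bounded & minimax order\\
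\cite{BCL} & bounded moment & minimax order up to logarithms\\
\cite{WS} & bounded moment & minimax order\\
\cite{AJK} & bounded moment & exact constant on a fixed instance, $T\to\infty$\\
\cite{Lat,LZZ} & bounded moment ratio & $O(\log T)$ on a fixed instance\\
\cite{FKQR,FRSS} & general & minimax order up to a size factor\\
\hline
Theorem~\ref{thm:main} & every regular class & minimax order for all $K$, $T$, $\Delta$\\
Theorem~\ref{thm:exact} & every compact convex class & exact minimax quantile, $K\to\infty$, $\delta\to0$\\
\hline
\end{tabular}
\end{center}

Several of our tools are classical. Donoho and Liu \cite{DL} built estimators from tests by binary search and related estimation rates to a modulus of continuity. Minimax tests between composite hypotheses are due to Le Cam \cite{LC} and Birg\'e \cite{Bir}. The convex duality in Lemma~\ref{lem:score} follows Juditsky and Nemirovski \cite{JN}; see \cite{PZ} for a convex-analytic treatment of heavy-tailed mean estimation. The changes of measure are in the style of \cite{LR,GMS}. A bonus proportional to $1/n$, as in Algorithm~\ref{alg:two}, was used for light tails in \cite{SZZ,LO}.

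\section{General Reward Distributions}

\subsection{The Testing UCB Policy}

Fix a regular class $\cC$. The quantity that governs the regret involves only one arm.

\begin{definition}\label{def:test}
For $0<y\le1/2$ and $N>0$, let $n(y,N)$ be the least integer $n\ge1$ with the following property. For every $a\in[0,1-y]$ there is a Borel set $A\subseteq\mathbb R^n$ such that, for all $P,Q\in\cC$,
\begin{equation}\label{eq:test}
P^{n}(A)\ge\frac34\quad\text{if }\mu(P)\le a,
\qquad
Q^{n}(A)\le\frac nN\quad\text{if }\mu(Q)\ge a+y .
\end{equation}
For $0\le\Delta\le1/2$ put
\[
L(N,\Delta)=\sup\{\,y\,n(y,N):\ \Delta\le y\le1/2,\ y>0\,\}.
\]
\end{definition}

The set $A$ is a test that discards an arm. With $N=T/K$, its error level balances two losses. Testing $K$ arms of gap $y$ costs $Kny$, and discarding the best arm with probability $n/N$ costs $Ty\cdot n/N=Kny$. The choice $A=\mathbb R^n$ shows that $n(y,N)\le\lceil N\rceil$. Hence $1/2\le L<\infty$. Also, $L$ is nondecreasing in $N$ and nonincreasing in $\Delta$.

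Tests at different thresholds can contradict each other, and a union bound over all thresholds would lose a logarithm. We therefore combine them from coarse to fine, and let each scale move the index by at most three of its own steps.

\begin{definition}\label{def:index}
Let $y_j=2^{-j}$. For $j\ge1$ and $1\le k\le2^j$, let $\tau_{j,k}\in\{0,1,\dots,\infty\}$ be a stopping time of the rewards of one arm. It is the time at which a test declares the mean to be below $ky_j$. After $n$ rewards, set $V_0=1$ and
\[
V_j=\min\Big(\{V_{j-1}\}\cup\{ky_j:\ \tau_{j,k}\le n,\ ky_j\ge V_{j-1}-3y_j\}\Big).
\]
The \emph{index} generated by these stopping times is $U_n=\lim_{j\to\infty}V_j$.
\end{definition}

The next lemma is deterministic. It says that at each scale at most four tests matter, all of them next to the true mean.

\begin{lemma}\label{lem:index}
Let $m\in[0,1]$ and $k_l(m)=\lceil m/y_l\rceil+1$.
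\begin{enumerate}
\item[(a)] If $\tau_{l,k_l(m)}\le n$ for every $l\le j$ with $k_l(m)\le2^l$, then $U_n\le m+2y_j$.
\item[(b)] If $x\ge0$ and $U_n<m-x$ for some $n$, then $\tau_{j,k}<\infty$ for some $j$ with $y_j>x/6$ and for one of the at most three $k$ with $m-3y_j\le ky_j<m$.
\end{enumerate}
\end{lemma}

We now choose the stopping times. The \emph{budget} $B_j(t)$ of scale $j$ at time $t$ is the least element of $\{1,2,4,\dots\}$ that is at least $L(t/K,y_j)$. It is nondecreasing in $j$ and in $t$, and $B_j(t)\le2L(t/K,y_j)$. For a power of two $B\ge1$, let
\[
t_j(B)=\sup\{t\in\{1,2,\dots\}:B_j(t)\le B\}\in\{0,1,\dots,\infty\},
\]
where $\sup\emptyset=0$. This quantity is nonincreasing in $j$.

\begin{lemma}\label{lem:boost}
Whenever $t_j(B)\ge1$ and $1\le k\le 2^j$, there is a stopping time $\tau_{j,k,B}$ such that, for all $P,Q\in\cC$,
\begin{align}
\E_P\,\tau_{j,k,B}&\le 4B/y_j &&\text{if }\mu(P)\le(k-1)y_j,\label{eq:fast}\\
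\PP_Q(\tau_{j,k,B}<\infty)&\le\min\Big\{1,\frac{2KB}{y_j\,t_j(B)}\Big\}^2 &&\text{if }\mu(Q)\ge ky_j.\label{eq:safe}
\end{align}
\end{lemma}

Let $U_n^{(t)}$ be the index generated by the stopping times $\tau_{j,k,B_j(t)}$. Summing \eqref{eq:safe} over the tests in Lemma~\ref{lem:index}(b) gives
\[
\PP_Q\Big(\inf_nU_n^{(t)}<\mu(Q)-x\Big)\le\Big(\frac{48KL(t/K,0)}{tx}\Big)^2\qquad(Q\in\cC,\ x>0).
\]
So $U_n^{(t)}$ becomes an upper confidence bound, uniformly in $n$, after a shift. The shift is the same for all arms and does not affect the policy.

\medskip
\begin{algorithm}[H]
\caption{The Testing UCB Policy}\label{alg:one}
Input: a regular class $\cC$ and the number of arms $K$\;
\For{$t=1,2,\dots$}{
For each arm $i$, compute $U^{(t)}_{s_i(t-1)}$ from the rewards of arm $i$\;
Pull an arm with the largest value\;
}
\end{algorithm}
\medskip

\begin{theorem}\label{thm:main}
Let $\cC$ be regular and $T\ge K\ge2$. For every $\Delta\in[0,1]$ and every $\Delta$-separated instance, Algorithm~\ref{alg:one} satisfies
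\begin{equation}\label{eq:upper}
\E R_T\le1408\,K\,L(T/K,\Delta/12).
\end{equation}
Conversely, for every $\Delta\in[0,1/4]$,
\begin{equation}\label{eq:lower}
\cR(K,T,\Delta)\ge\tfrac1{70}\,K\,L(T/K,2\Delta).
\end{equation}
In particular \eqref{eq:headline} holds, and, with universal constants,
\[
\cR(K,T)\asymp K\sup_{0<y\le1/2}y\,n(y,T/K).
\]
\end{theorem}

The proof never uses that $\mu(P)$ is the mean. The theorem therefore holds when arms are valued by any other functional for which Definition~\ref{def:reg} is satisfied, such as a quantile or a risk measure.

The lower bound \eqref{eq:lower} follows at once from the next lemma. It extracts a test for a single arm from an arbitrary policy, including one that pools information across arms.

\begin{lemma}\label{lem:extract}
Let $T\ge K\ge2$ and $\Delta\in[0,1/4]$. Suppose that some policy has $\E R_T\le R$ on all $\Delta$-separated instances. Then $n(y,T/K)\le70R/(Ky)$ for every positive $y\in[2\Delta,1/2]$.
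\end{lemma}

\subsection{Further Analysis and Comparison}

The function $L$ does not depend on $K$. Applying Theorem~\ref{thm:main} with $K$ arms and with two arms gives a scaling law.

\begin{corollary}
For every regular class and all integers $K\ge2$ and $N\ge1$, we have $\cR(K,KN)\asymp K\,\cR(2,2N)$, with universal constants.
\end{corollary}

Thus no regular class forces an extra factor $\log K$. We illustrate the theorem on classes that are not convex.

\emph{Case 1: one-sided noise.} Let $Z$ be a standard exponential variable and let $\mu$ range over $[0,1]$. For rewards $\mu-1+Z$, the test $A=\{\min_lx_l<a+y-1\}$ never discards a good arm, and it satisfies \eqref{eq:test} once $ny\ge\log4$. Hence $\cR(K,T)\asymp K$.

For rewards $\mu+1-Z$, the test $A=\{\max_lx_l\le a+1\}$ always discards a bad arm and discards a good one with probability at most $e^{-ny}$. This gives $L(N,0)=O(\log(eN))$ for $N\ge1$. If $P$ and $Q$ have means $0$ and $1/2$, then $Q^n\ge e^{-n/2}P^n$. So \eqref{eq:test} forces $\frac34e^{-n/2}\le n/N$, and therefore $\cR(K,T)\asymp K\log(eT/K)$.

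The two classes are mirror images, so their means are equally hard to estimate. Estimation rates alone therefore cannot determine the regret, and the asymmetry in \eqref{eq:test} is needed.

\emph{Case 2: a bounded moment ratio.} Fix $p>q>1$. As in \cite{LZZ}, consider the distributions with
\[
\E|X-\mu|^p\le C_{p,q}\big(\E|X-\mu|^q\big)^{p/q},
\]
and restrict them by $\mu\in[0,1]$ and $\E|X-\mu|^q\le v$. Their $p$-th moments are bounded. Under weak convergence the mean and the $q$-th central moment are then continuous, and the $p$-th central moment is lower semicontinuous. The class contains the constants in $[0,1]$, so it is regular, and Algorithm~\ref{alg:one} has the optimal gap-free regret on it.

The class lies in a moment ball of order $r=\min\{p,2\}$. By Theorem~\ref{thm:convex} and Corollary~\ref{cor:moment} below, this regret is $O(K^{1-1/r}T^{1/r})$. The exponent of $T$ in the worst-case bound of \cite{LZZ} is $1-(1-1/q)(1-q/p)$, which is larger. Their policy, however, does not use $v$.

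Policies that adapt to an unknown parameter such as $v$ have guarantees that depend on the distribution. The next theorem shows that these guarantees also pass to UCB policies. Let $\pi$ be any policy for two arms and horizon $T$. Let $r(P,\theta)$ be its expected regret when the first arm has distribution $P$ and the second always pays $\theta$. With $\sup\emptyset=0$, put
\[
r^+(P,y)=\sup_{\mu(P)+y\le\theta\le1}r(P,\theta),\qquad
r^-(P,y)=\sup_{0\le\theta\le\mu(P)-y}r(P,\theta).
\]

\begin{theorem}\label{thm:transfer}
For every such $\pi$ there is an index, randomized if $\pi$ is, whose UCB policy satisfies
\[
\E R_T\le\sum_{i:\Delta_i>0}\Big(64\,r^+(F_i,\Delta_i/16)+288\,r^-(F_*,\Delta_i/24)\Big)
\]
for every $K$ and all distributions $F_1,\dots,F_K$ with means in $[0,1]$.
\end{theorem}

No class appears in this statement. The index is obtained by simulating $\pi$, so apart from the range of the means it needs no knowledge that $\pi$ does not have. As with the Gittins index, an arm is valued by playing it against constant rewards.

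\section{Convex Classes of Reward Distributions}

In this section $\cC$ is regular, compact and closed under mixtures. Examples are given by a bounded support, a bound on $\E|X|^p$ with $p>1$, or a bound on an exponential or other superlinear moment. Define the modulus
\[
\omega(u)=\max\{\mu(Q)-\mu(P):\ P,Q\in\cC,\ \KL(P\|Q)\le u\},\qquad u\ge0 .
\]
The maximum exists because $\KL$ is lower semicontinuous. Since $\KL$ is jointly convex, $\omega$ is concave and nondecreasing, with $\omega(0)=0$. Take $P_0,P_1\in\cC$ with means $0$ and $1$, and compare $P_0$ with $e^{-u}P_0+(1-e^{-u})P_1$. This gives
\begin{equation}\label{eq:range}
1-e^{-u}\le\omega(u)\le1 .
\end{equation}
The two theorems below are unchanged by a positive affine change of the rewards, so they apply to any bounded range of means.

\begin{theorem}\label{thm:convex}
For $N\ge1$ we have $\frac1{16}N\omega(1/N)\le L(N,0)\le17N\omega(1/N)$. Consequently $\cR(K,T)\asymp T\omega(K/T)$ for $T\ge K\ge2$, with universal constants.
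\end{theorem}

\subsection{The Transformed-Mean UCB Policy}

Under heavy tails, sharp constants are usually stated at a prescribed confidence level, as in Catoni's theorem on mean estimation \cite{Cat}. The corresponding quantity for bandits is
\[
\cQ(K,T,\delta)=\inf\{x:\ \text{some policy has }\PP(R_T>x)\le\delta\text{ on every instance in }\cC^K\}.
\]
Convexity allows all the tests of Algorithm~\ref{alg:one} to be replaced by one transformation of the rewards.

\begin{lemma}\label{lem:score}
For $\eta\in(0,1)$ and $\lambda_0>0$ there are $B,\gamma>0$, depending only on $\eta$ and $\lambda_0$, with the following property. Suppose that $0<\lambda\le\lambda_0$ and
\[
\sup_{P,Q\in\cC}\big[\lambda(\mu(Q)-\mu(P))-\KL(P\|Q)\big]<b .
\]
Then there is a continuous $\varphi:\mathbb R\to\mathbb R$ such that, for every $P\in\cC$ and $X\sim P$, the variable $\psi=\varphi(X)-\lambda\mu(P)$ satisfies
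\begin{equation}\label{eq:score}
|\psi|\le B,\qquad \E e^{-\psi}\le e^{\eta b},\qquad \E e^{\gamma\psi}\le e^{\gamma(1+2\eta)b}.
\end{equation}
\end{lemma}

\begin{algorithm}[H]
\caption{The Transformed-Mean UCB Policy}\label{alg:two}
Input: a function $\varphi$ and a confidence parameter $\delta$\;
\For{$t=1,\dots,T$}{
For each arm $i$, with $n=s_i(t-1)$, compute $\frac1n\big(\sum_{l=1}^{n}\varphi(X_{i,l})+\log\frac2\delta\big)$, or $+\infty$ if $n=0$\;
Pull an arm with the largest value\;
}
\end{algorithm}
\medskip

\begin{theorem}\label{thm:exact}
For every $\epsilon>0$ there is a number $m_0$, depending on $\epsilon$ alone, such that the following holds. For every compact convex regular class, every $T\ge1$, and all $K,\delta$ with $\min\{K,\log(1/\delta)\}\ge m_0$,
\[
1-\epsilon\ \le\ \frac{\cQ(K,T,\delta)}{T\,\omega\big(K\log(1/\delta)/T\big)}\ \le\ 1+\epsilon .
\]
The upper bound is attained by Algorithm~\ref{alg:two} with a suitable $\varphi$.
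\end{theorem}

For heavy tails the modulus can be computed to first order. Let $1<p\le2$, $p'=p/(p-1)$ and $h(r)=r\log r-r+1$. Define
\[
G(w,r)=\frac{|r-1|^{p'}}{(wr+1-w)^{p'-1}\,h(r)},\qquad
c_p=\Big(\min_{0<w<1}\ \sup_{r\ge0,\ r\ne1}G(w,r)\Big)^{1/p'}.
\]

\begin{corollary}\label{cor:moment}
For the class $\{P:\E_P|X|^p\le\sigma^p\}$ we have $\omega(u)\le c_p\sigma u^{1/p'}$, and the ratio of the two sides tends to $1$ as $u\to0$. Hence, as $K$, $\log(1/\delta)$ and $T/(K\log(1/\delta))$ tend to infinity,
\[
\cQ(K,T,\delta)=(1+o(1))\,c_p\,\sigma\,T^{1/p}\big(K\log(1/\delta)\big)^{1-1/p}.
\]
Moreover $c_2=\sqrt2$.
\end{corollary}

Liu et al.\ \cite{LZZ} ask for finer versions of Catoni's estimator when $p<2$. For worst-case regret in the regime of Corollary~\ref{cor:moment}, no estimator and no policy improves on the influence function $\varphi$ to first order.

\section{Conclusion}

For every regular reward class, the minimax regret is determined up to universal constants by one-sided tests on a single arm, and an anytime UCB policy attains it. For compact convex classes, a UCB policy also attains the exact leading constant at high confidence with many arms.

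The constants in Theorem~\ref{thm:main} have not been optimized, and we do not determine the exact constant for the expected regret. The tests and the function $\varphi$ are obtained by existence arguments, so we make no claim about computation for a general class.

\appendix

\section{Proof of Lemma~\ref{lem:index}}

(a) We show by induction that $V_l\le m+2y_l$ for $0\le l\le j$. This holds for $l=0$, since $y_0=1$. For $l\ge1$ put $v=k_l(m)y_l$, so that $m+y_l\le v<m+2y_l$. If $k_l(m)>2^l$, then $V_l\le1<v$. Otherwise $\tau_{l,k_l(m)}\le n$, and the induction hypothesis gives $V_{l-1}-3y_l\le m+y_l\le v$. So $V_l\le v$ in this case too. Finally $U_n\le V_j$.

(b) Let $j\ge1$ be the first scale with $V_j<m$. Then $V_j=ky_j$ for some $k$ with $\tau_{j,k}\le n$, and $ky_j\ge V_{j-1}-3y_j\ge m-3y_j$. Moreover
\[
m-x>U_n\ge V_{j-1}-3\sum_{l\ge j}y_l\ge m-6y_j ,
\]
so $y_j>x/6$. \qed

\section{Proof of Lemma~\ref{lem:boost}}

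Put $m=B/y_j$, which is an integer, and $a=(k-1)y_j$. For each finite $t\le t_j(B)$ we have $n(y_j,t/K)\le m$. By ignoring the surplus samples, we obtain a set $A_t\subseteq\mathbb R^m$ with $P^m(A_t)\ge3/4$ when $\mu(P)\le a$, and $Q^m(A_t)\le mK/t$ when $\mu(Q)\ge a+y_j$.

If $t_j(B)<\infty$, take $A=A_{t_j(B)}$. Otherwise take $A=\limsup_{l}A_{2^l}$. In the latter case $P^m(A)\ge3/4$ by the reverse Fatou lemma, and $Q^m(A)=0$ by the Borel--Cantelli lemma. In both cases $Q^m(A)\le\beta:=mK/t_j(B)$.

Cut the reward sequence into blocks of length $m$. Start a walk at $0$, and move it by $+1$ for each block in $A$ and by $-1$ for each other block. Let $\tau_{j,k,B}$ be $m$ times the number of steps needed to reach $+2$.

Under $P$ the drift is at least $1/2$, so the expected number of steps is at most $4$. This is \eqref{eq:fast}. Under $Q$, if $\beta<1/2$, the walk reaches $+2$ with probability at most $(\beta/(1-\beta))^2\le(2\beta)^2$. If $\beta\ge1/2$, then \eqref{eq:safe} is trivial. \qed

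\section{Proof of Lemma~\ref{lem:extract}}

Here and below we use Fan's minimax theorem \cite{Fan} in the following form. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If a real function $f(x,y)$ is concave and continuous in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.

\emph{Step 1: $R\ge K/12$.} Give all arms the same distribution, of mean $1/4$. Some arm is left unpulled during the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. This probability does not change if that arm is given a distribution of mean $3/4$. The new instance is $\Delta$-separated, so $R\ge\lfloor K/2\rfloor/4\ge K/12$.

Put $N=T/K$ and $n=\lceil64R/(Ky)\rceil$. By Step 1 and $y\le1/2$, we have $n\le70R/(Ky)$. If $n\ge N$, then $n(y,N)\le\lceil N\rceil\le n$ and we are done. So assume $n<N\le T/2$.

Fix $a\in[0,1-y]$, and let $\cC_0=\{P\in\cC:\mu(P)\le a\}$ and $\cC_1=\{Q\in\cC:\mu(Q)\ge a+y\}$. If either set is empty, \eqref{eq:test} holds with $A=\emptyset$ or $A=\mathbb R^n$. Otherwise choose $S\in\cC$ with mean $a+y/2$.

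\emph{Step 2: a test for each prior.} Let $\Lambda_0$ be a prior on $\cC_0$. Priors are finitely supported in the dominated case and Borel in the compact case. Give arm $1$ the distribution $S$, and draw the distributions of arms $2,\dots,K$ \emph{independently} from $\Lambda_0$. These arms have gaps at least $y/2\ge\Delta$. Averaging the regret bound over the prior, we find an arm $i\ge2$ with
\[
\E s_i(T)\le\frac{2R}{(K-1)y}\le\frac{4R}{Ky}\le\frac n{16}.
\]
For $x\in\mathbb R^n$, simulate this experiment with $x$ as the first $n$ rewards of arm $i$. Let $\phi(x)$ be the probability that the policy completes $T$ rounds without asking for reward $n+1$ of that arm. The other arms are independent of arm $i$, so Markov's inequality gives
\[
\int\E_{P^n}\phi\ \Lambda_0(dP)\ge\frac{15}{16}.
\]

Now let arm $i$ have any distribution $Q\in\cC_1$. Whatever is drawn for the other arms, their gaps are at least $y/2$. On the event $s_i(T)\le n$, the regret is at least $(T-n)y/2\ge Ty/4$. Therefore
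\[
\E_{Q^n}\phi\le\frac{4R}{Ty}\le\frac n{16N}\qquad\text{for every }Q\in\cC_1 .
\]

\emph{Step 3: one test for all distributions.} For a prior $\Lambda$ on $\cC_0\cup\cC_1$ and a measurable $\phi:\mathbb R^n\to[0,1]$, put
\[
J(\phi,\Lambda)=\int_{\cC_0}\Big(\E_{P^n}\phi-\frac78\Big)\Lambda(dP)+\int_{\cC_1}\Big(\frac n{2N}-\E_{Q^n}\phi\Big)\Lambda(dQ).
\]
Apply Step 2 to $\Lambda$ conditioned on $\cC_0$, or take $\phi=0$ if $\Lambda(\cC_0)=0$. This shows that
\[
\inf_\Lambda\sup_\phi J(\phi,\Lambda)\ge\min\Big\{\frac1{16},\frac{7n}{16N}\Big\}>0 .
\]

The function $J$ is affine in each argument. In the dominated case, the functions $\phi$ form a weak-$*$ compact subset of $L^\infty$, on which $J(\cdot,\Lambda)$ is continuous. In the compact case, restrict to continuous $\phi$. This leaves $\sup_\phi J(\phi,\Lambda)$ unchanged, by approximation in $L^1$ of the mixture $\int P^n\Lambda(dP)$. The priors on the compact set $\cC_0\cup\cC_1$ then form a weakly compact set, on which $J(\phi,\cdot)$ is continuous.

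In either case Fan's theorem gives one $\phi$ with $J(\phi,\Lambda)>0$ for all $\Lambda$. Taking point masses, we get $\E_{P^n}\phi\ge7/8$ on $\cC_0$ and $\E_{Q^n}\phi\le n/(2N)$ on $\cC_1$. By Markov's inequality, $A=\{\phi\ge1/2\}$ satisfies \eqref{eq:test}. Since $a$ was arbitrary, $n(y,N)\le n$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:extract} gives \eqref{eq:lower}. Since $1408\cdot70<10^5$, it remains to prove \eqref{eq:upper}.

For a suboptimal arm $i$, let $j(i)$ be the least $j$ with $y_j<\Delta_i/4$. Then $y_{j(i)}\ge\Delta_i/8$. Consider a round $t$ in which arm $i$ is pulled. Either its index is at least $\mu_i+\Delta_i/2>\mu_i+2y_{j(i)}$, or the index of the optimal arm is below $\mu_*-\Delta_i/2$. By Lemma~\ref{lem:index}, applied to the stopping times in use at time $t$, the round is of at least one of two types.
\begin{enumerate}
\item[(I)] For arm $i$, we have $s_i(t-1)<\tau_{l,k_l(\mu_i)}$ for some $l\le j(i)$ with $k_l(\mu_i)\le 2^l$.
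\item[(II)] For the optimal arm, $\tau_{j,k}<\infty$ for some $j$ with $y_j>\Delta_i/12$ and one of the at most three $k$ with $\mu_*-3y_j\le ky_j<\mu_*$.
\end{enumerate}
Each stopping time is a function of the full i.i.d.\ reward sequence of its arm, so its distribution does not depend on the policy.

Put $\bar B=2L(T/K,\Delta/12)$. Every scale appearing in (I) or (II) has step at least $\Delta/12$. Its budget is therefore at most $\bar B$ at all times $t\le T$. Sums over $B$ below run over powers of two.

\emph{Rounds of type (I).} Different pulls of arm $i$ have different values of $s_i(t-1)$. So the number of these rounds is at most the sum of $\tau_{l,k_l(\mu_i),B}$ over the pairs $l\le j(i)$, $B\le\bar B$ for which it is defined. Since $\mu_i\le(k_l(\mu_i)-1)y_l$, inequality \eqref{eq:fast} bounds the expectation of this sum by
\[
\sum_{l\le j(i)}\ \sum_{B\le\bar B}\frac{4B}{y_l}\le\frac{16\bar B}{y_{j(i)}}\le\frac{128\bar B}{\Delta_i}.
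\]
These rounds contribute at most $128K\bar B$ to $\E R_T$.

\emph{Rounds of type (II).} Such a round costs at most $12y_j$, where $j$ is the scale in (II). By \eqref{eq:safe}, their expected cost is at most
\[
36\sum_{t\le T}\ \sum_{j:\,y_j>\Delta/12}y_j\min\Big\{1,\frac{2KB_j(t)}{y_j\,t_j(B_j(t))}\Big\}^2 .
\]
Group the terms by the value $B=B_j(t)\le\bar B$. For given $j$ and $B$ there are at most $t_j(B)$ such times $t$, and the terms vanish if $t_j(B)=\infty$. With $z_j=y_jt_j(B)/(2KB)$, the group of $B$ contributes at most
\[
72KB\sum_{j:\,0<z_j<\infty}\min\{z_j,1/z_j\}.
\]
Because $t_j(B)$ is nonincreasing in $j$, we have $z_{j+1}\le z_j/2$. Hence the terms with $z_j\le1$ sum to at most $2$, and so do those with $z_j>1$. Summing over $B\le\bar B$, the rounds of type (II) contribute at most $576K\bar B$.

Altogether $\E R_T\le704K\bar B=1408KL(T/K,\Delta/12)$. \qed

\section{Proof of Theorem~\ref{thm:transfer}}

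Give each arm an independent copy of the random seed of $\pi$. For each $j$ and $k$, run $\pi$ for $T$ rounds on the reward sequence of this arm against the constant $\theta=(k-\frac12)y_j$. Let $M_{j,k}$ be the number of the arm's rewards that are used. The opponent is deterministic, so the event $\{M_{j,k}\le n\}$ is determined by the seed and the first $n$ rewards.

Put $\tau_{j,k}=M_{j,k}$ if $M_{j,k}\le T/2$, and $\tau_{j,k}=\infty$ otherwise. At all times, use the index generated by these stopping times.

If $\mu(P)\le(k-1)y_j$, each use of the arm costs $\pi$ at least $y_j/2$. If $\mu(Q)\ge ky_j$, then $\pi$ has regret at least $Ty_j/4$ on the event $\tau_{j,k}<\infty$. Hence
\[
\E_P\min\{\tau_{j,k},T\}\le2\E_PM_{j,k}\le\frac{4r^+(P,y_j/2)}{y_j},
\qquad
\PP_Q(\tau_{j,k}<\infty)\le\frac{4r^-(Q,y_j/2)}{Ty_j}.
\]
Classify the pulls of a suboptimal arm $i$ as in Appendix~\ref{app:main}. The expected number of type (I) is at most
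\[
\sum_{l\le j(i)}\frac{4r^+(F_i,y_l/2)}{y_l}\le\frac{64\,r^+(F_i,\Delta_i/16)}{\Delta_i}.
\]
The expected number of type (II) is at most
\[
T\sum_{j:\,y_j>\Delta_i/12}\frac{12\,r^-(F_*,y_j/2)}{Ty_j}\le\frac{288\,r^-(F_*,\Delta_i/24)}{\Delta_i}.
\]
Multiply by $\Delta_i$ and sum over $i$. \qed

\section{Proof of Theorem~\ref{thm:convex}}

Put $\varepsilon=\omega(1/N)$. By concavity and \eqref{eq:range}, $N\varepsilon\ge\omega(1)>1/2$.

\emph{Lower bound.} Let $y=\varepsilon/8\le\omega(1/(8N))$. Take $P,Q\in\cC$ with $\mu(Q)-\mu(P)\ge y$ and $\KL(P\|Q)\le1/(8N)$. For $n\le N/2$, condition \eqref{eq:test} with $a=\mu(P)$ would give $P^n(A)-Q^n(A)\ge1/4$. But Pinsker's inequality bounds this difference by $\sqrt{1/32}$. So $n(y,N)>N/2$ and $L(N,0)\ge N\varepsilon/16$.

\emph{Upper bound.} If $y\le2\varepsilon$, then $y\,n(y,N)\le2\varepsilon\lceil N\rceil\le4N\varepsilon$. So let $z=y/\varepsilon>2$. Fix $a\in[0,1-y]$, and consider $P,Q\in\cC$ with $\mu(P)\le a$ and $\mu(Q)\ge a+y$.

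Write $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $M=(P+Q)/2$, and let $P_u=uP+(1-u)M$ for $u\in[0,1]$. Then $\mu(M)-\mu(P_u)\ge uy/2$. Bounding $\KL$ by the $\chi^2$ divergence,
\[
\KL(P_u\|M)\le u^2\int\frac{(dP-dQ)^2}{2(dP+dQ)}\le u^2H^2 .
\]
The choice $u=\min\{1,1/(H\sqrt N)\}$ gives $uy/2\le\varepsilon$. Since $z>2$, this forces $u<1$ and $H^2\ge\zeta:=z^2/(4N)$.

The infimum of $\E_Pe^{f}+\E_Qe^{-f}$ over bounded continuous $f$ is $2\int\sqrt{dP\,dQ}=2-H^2\le2-\zeta$. The pairs $(P,Q)$ under consideration form a compact convex set. By Fan's theorem, one $f$ satisfies
\[
\sup_P\E_Pe^f+\sup_Q\E_Qe^{-f}\le2-\zeta/2 .
\]
Add a constant to $f$ so that the two suprema are equal. Their product is unchanged, so each is then at most $1-\zeta/4$.

By Markov's inequality, both error probabilities of the test $A=\{\sum_{l\le n}f(x_l)\le0\}$ are at most $e^{-n\zeta/4}$. For $n=\lceil16N/z\rceil$ this is at most $e^{-z}\le\min\{1/4,n/N\}$. Therefore $y\,n(y,N)\le16N\varepsilon+1/2\le17N\varepsilon$. The last claim of the theorem now follows from Theorem~\ref{thm:main}. \qed

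\section{Proof of Lemma~\ref{lem:score}}

Taking $P=Q$ shows that $b>0$. For bounded continuous $\varphi$, put
\[
\Psi(\varphi;P,Q)=\big[\E_P\varphi-\lambda\mu(P)\big]+\big[\log\E_Qe^{-\varphi}+\lambda\mu(Q)\big].
\]
This is convex in $\varphi$, and concave and continuous in $(P,Q)\in\cC^2$. By the Donsker--Varadhan formula, its infimum over $\varphi$ is $\lambda(\mu(Q)-\mu(P))-\KL(P\|Q)$. Fan's theorem gives $\varphi_0$ with $\Psi(\varphi_0;P,Q)\le b$ for all $P,Q$.

Add a constant to $\varphi_0$ so that the supremum of the second bracket is $0$. For every $P\in\cC$, the variable $\psi_0=\varphi_0(X)-\lambda\mu(P)$ then satisfies $\E e^{-\psi_0}\le1$ and $\E\psi_0\le b$. With $g(x)=e^{-x}-1+x\ge0$, it follows that $\E g(\psi_0)\le b$.

Choose $M=M(\eta)>0$ so large that $e^{-M}\le\eta g(x)$ for $x\ge M$, and $|x|\le\eta g(x)$ for $x\le-M$. Let $\varphi$ be $\varphi_0$ clipped to $[-M,\lambda+M]$. Since $0\le\lambda\mu(P)\le\lambda$, the variable $\psi$ is $\psi_0$ clipped to an interval containing $[-M,M]$. Hence $|\psi|\le B:=M+\lambda_0$, and
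\[
e^{-\psi}\le e^{-\psi_0}+\eta g(\psi_0),\qquad
\psi\le\psi_0+\eta g(\psi_0),\qquad
g(\psi)\le g(\psi_0).
\]
The first inequality gives $\E e^{-\psi}\le1+\eta b\le e^{\eta b}$. The second gives $\E\psi\le(1+\eta)b$. Since $g(x)\ge e^{-B}x^2/2$ for $|x|\le B$, the third gives $\E\psi^2\le2e^Bb$.

Take $\gamma=\eta e^{-B}/2$. Then $\gamma\psi\le1$, and so
\[
\E e^{\gamma\psi}\le1+\gamma\E\psi+\gamma^2\E\psi^2\le1+\gamma(1+2\eta)b .
\]
This proves \eqref{eq:score}. \qed

\section{Proof of Theorem~\ref{thm:exact}}

Put $\ell=\log(1/\delta)$ and $\rho=K\ell/T$, and fix $\eta\in(0,1)$. Below, ``large'' means larger than a number depending on $\eta$ alone. The theorem follows by taking $\eta$ small in terms of $\epsilon$.

\emph{Upper bound.} If $\omega(\rho)\ge1-\eta$, then every policy has $R_T\le T\le T\omega(\rho)/(1-\eta)$. So assume $\omega(\rho)<1-\eta$. Let $\kappa\ge0$ be a supergradient of $\omega$ at $\rho$, so that
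\begin{equation}\label{eq:tangent}
\omega(u)\le\omega(\rho)+\kappa(u-\rho)\qquad(u\ge0).
\end{equation}
At $u=\log(2/\eta)$, inequality \eqref{eq:range} gives $\kappa u\ge\eta/2$. Hence $\lambda:=1/\kappa\le\lambda_0:=(2/\eta)\log(2/\eta)$. At $u=0$, inequality \eqref{eq:tangent} gives $b_0:=\lambda\omega(\rho)-\rho\ge0$.

By \eqref{eq:tangent}, the supremum in Lemma~\ref{lem:score} is at most $b_0$. Apply that lemma with $b=b_0+\eta\rho$, and run Algorithm~\ref{alg:two} with the resulting $\varphi$. The constants $B$ and $\gamma$ depend only on $\eta$.

Write $\psi_{i,l}=\varphi(X_{i,l})-\lambda\mu_i$ and $\ell'=\log(2/\delta)$. By \eqref{eq:score}, $\exp(-\sum_{l\le n}\psi_{*,l}-n\eta b)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/2$ the index of the optimal arm never falls below $\lambda\mu_*-\eta b$.

Work on this event, and consider an arm with $s_i=s_i(T)\ge1$. At its last pull its index was at least $\lambda\mu_*-\eta b$, so
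\[
\sum_{l<s_i}\psi_{i,l}+\ell'\ge(s_i-1)(\lambda\Delta_i-\eta b).
\]
This also holds when $s_i=1$. Use $\psi_{i,s_i}\ge-B$ and $\lambda\Delta_i\le\lambda_0$, and sum over the arms. We obtain
\[
\lambda R_T\le W+\eta bT+K(\ell'+B+\lambda_0),\qquad W=\sum_i\sum_{l\le s_i}\psi_{i,l}.
\]

The sum $W$ has one term for each round. Conditioning round by round in \eqref{eq:score} gives $\E e^{\gamma W}\le e^{\gamma(1+2\eta)bT}$. Thus $W\le(1+2\eta)bT+\ell'/\gamma$ with probability at least $1-\delta/2$.

For large $K$ and $\ell$ we have $K(\ell'+B+\lambda_0)+\ell'/\gamma\le(1+\eta)K\ell=(1+\eta)\rho T$. So with probability at least $1-\delta$,
\[
\lambda R_T\le(1+3\eta)(b_0+\eta\rho)T+(1+\eta)\rho T\le(1+5\eta)(b_0+\rho)T=(1+5\eta)\lambda T\omega(\rho).
\]

\emph{Lower bound.} By concavity, there are $P,Q\in\cC$ with $\KL(P\|Q)\le(1-\eta)\rho$ and $\mu(Q)-\mu(P)\ge(1-\eta)\omega(\rho)$. Fix a policy and draw an arm $I$ uniformly at random. Under $\PP_0$ all arms have distribution $P$. Under $\PP_1$ arm $I$ has distribution $Q$ instead. By the chain rule, the two joint laws of $I$ and the history satisfy
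\[
\KL(\PP_0\|\PP_1)=\frac1K\sum_i\E_0s_i(T)\,\KL(P\|Q)\le(1-\eta)\ell .
\]

Let $E=\{s_I(T)<\eta T\}$. At most $1/\eta$ arms are pulled $\eta T$ times or more, and $I$ is independent of the history under $\PP_0$. Hence $\PP_0(E)\ge1-1/(\eta K)$. The data processing inequality gives
\[
\PP_0(E)\log\frac1{\PP_1(E)}\le(1-\eta)\ell+\log2 .
\]
For large $K$ and $\ell$ this implies $\PP_1(E)>\delta$. Under $\PP_1$, the event $E$ implies $R_T>(1-\eta)^2T\omega(\rho)$. So for some fixed value of $I$ the regret exceeds this level with probability greater than $\delta$. Therefore $\cQ(K,T,\delta)\ge(1-\eta)^2T\omega(\rho)$. \qed

\section{Proof of Corollary~\ref{cor:moment}}

By scaling, assume $\sigma=1$. The class is convex, weakly closed and uniformly integrable. By Theorem~\ref{thm:exact}, it suffices to prove the claims about $\omega$ and $c_2$.

\emph{Upper bound.} Let $\KL(P\|Q)<\infty$ and $r=dP/dQ$, so that $\KL(P\|Q)=\int h(r)\,dQ$. For $w\in(0,1)$, H\"older's inequality gives
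\[
\mu(Q)-\mu(P)=\int x(1-r)\,dQ
\le\Big(\int|x|^p(wr+1-w)\,dQ\Big)^{1/p}\Big(\int\frac{|r-1|^{p'}\,dQ}{(wr+1-w)^{p'-1}}\Big)^{1/p'}.
\]
The first factor is at most $1$. Hence
\begin{equation}\label{eq:holder}
\omega(u)\le\Big(u\sup_rG(w,r)\Big)^{1/p'}\qquad\text{for every }w\in(0,1).
\end{equation}
It remains to find one $w$ for which \eqref{eq:holder} is asymptotically an equality as $u\to0$. That $w$ then attains the minimum in the definition of $c_p$.

\emph{Case $p=2$.} The inequality $h(r)\ge3(r-1)^2/(2r+4)$, familiar from the proof of Pinsker's inequality, gives $G(1/3,r)\le2$. Take $P$ uniform on $\{-1,1\}$, and $Q$ on the same points with mean $y$. Then $\KL(P\|Q)\sim y^2/2$ as $y\to0$. So $\omega(u)\sim\sqrt{2u}$ and $c_2=\sqrt2$.

\emph{Case $p<2$.} Now $p'>2$, and $G$ extends continuously to $(0,1)\times[0,\infty]$, with value $0$ at $r=1$ and at $r=\infty$. Put
\[
A_-(w)=\max_{r\le1}G(w,r),\qquad A_+(w)=\max_{r\ge1}G(w,r).
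\]
Both functions are continuous. The first is increasing and tends to infinity as $w\to1$, as the choice $r=0$ shows. The second is decreasing and tends to infinity as $w\to0$, as the choice $r=1/w$ shows. Fix $w$ with $A_-(w)=A_+(w)=:A$, and let $r_-<1<r_+<\infty$ be maximizers.

Define $x_+<0<x_-$ by $|x_\pm|^{p-1}=|r_\pm-1|/(wr_\pm+1-w)$. Then
\[
x_\pm(1-r_\pm)=|x_\pm|^p(wr_\pm+1-w)=A\,h(r_\pm).
\]
Since $r_-<1<r_+$, there are $a_\pm>0$ with $\sum_\pm a_\pm|x_\pm|^p=\sum_\pm a_\pm r_\pm|x_\pm|^p=1$.

For large $t$, let $Q$ put mass $a_\pm t^{-p}$ at $tx_\pm$, and let $P$ put mass $r_\pm a_\pm t^{-p}$ there. Both put their remaining mass at $0$. Each has $p$-th absolute moment $1$, and
\[
\mu(Q)-\mu(P)=t^{1-p},\qquad \KL(P\|Q)=t^{-p}/A+O(t^{-2p}).
\]
Letting $t\to\infty$ gives $\omega(u)\ge(1-o(1))(Au)^{1/p'}$, as required. \qed

\end{document}
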